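# Boosting from restricted families of distributions and the limits on its accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund asked in 1992 which families of distributions a weak learner must handle for boosting to work, and how much its accuracy may deteriorate as the distribution is distorted. We answer both questions in his model, where the booster sees only labels and values of weak hypotheses. We assume an atomless target distribution and families of distributions that have densities with respect to it. For an arbitrary guarantee on the weak learner we give a formula for the least attainable error. Up to an arbitrarily small slack in the guarantee and the error, one polynomial-time booster attains it, and doing better takes exponentially many calls in the weak learner's sample size. For guarantees that depend only on the amount of distortion, the lower bound holds for all learning algorithms.

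We also show that one random bit can stop every efficient black-box booster that uses random examples, even one that inspects the instances. Suppose a learner has error $\epsilon_0<1/4$ whenever the first input bit is a fair coin independent of the others. Improving on $\epsilon_0$ under the uniform distribution can then require exponentially many calls, although polynomially many examples suffice.

## 1 INTRODUCTION

A weak learner receives $m$ examples, drawn from a distribution $Q$ and labeled by a concept $c$, and produces a hypothesis whose error under $Q$ is at most $1/2-\gamma$. Schapire [Sch90] showed that a learner which does this for every $Q$ can be boosted to any error $\epsilon>0$, and Freund [Fre92] reduced the cost of doing so. Usually only one target distribution $D$ matters, so the requirement on every $Q$ looks excessive. The last section of [Fre92] asks for a characterization of the families on which weak learning yields strong learning on $D$. It also asks how robust to distortion a learner must be for its error to be reduced, say, from 10% to 5%.

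Sufficient conditions are known. In [Fre95] the advantage may decay as the density of $Q$ with respect to $D$ grows. Smooth boosters [Imp95, KS03, Ser03] use only bounded densities. Holenstein [Hol05] showed that densities up to about $1/(2\epsilon)$ suffice, and Feldman [Fel10] gave a simple booster with this optimal constant. The sample cost of smooth boosting is studied in [BHKT24]. These results assume a guarantee on all distributions below some density bound. They leave open whether a family of another shape would serve as well.

We treat both questions through a *guarantee*, a function $\phi$ that assigns an allowed error in $[0,\infty]$ to each distribution. A learner *meets* $\phi$ if, for every $Q$, its error under $Q$ is at most $\phi(Q)$ with probability at least $2/3$. Weak learning on a family $\mathcal F$ is the guarantee equal to $1/2-\gamma$ on $\mathcal F$ and to $\infty$ elsewhere.

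We call a booster *blind* if it obeys the restrictions of [Fre92, Section 5]. It sees the labels of its examples but not the instances. It may pass any $m$ of its examples, with repetitions, to an oracle `weakLearner`, and may evaluate the returned hypotheses on its examples. Its final hypothesis is any function, possibly randomized, of the values of these hypotheses. Its sample size is bounded in advance, but the bound may be arbitrarily large.

Until Section 7 the domain is $X=[0,1)$, the target $D$ is uniform, and "distribution" means a distribution with a density. Every atomless standard probability space can be put in this form. All functions and algorithms are assumed measurable. We define a number $\epsilon^*(\phi)$ and show that

*Up to an arbitrarily small additive slack in $\phi$ and in the final error:*

- *one polynomial-time blind booster, which does not know $\phi$, attains error $\epsilon^*(\phi)$;*
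- *a blind booster that does better needs $2^{\Omega(m)}$ calls, even if it is designed for $\phi$; and*
- *if $\phi(Q)$ depends only on the law of the density of $Q$, then on some concept class no learning algorithm does better.*

The resulting characterization of families is negative. If a family allows efficient blind boosting for all $\gamma$ and $\epsilon$, then every weak learner for that family is already a weak learner for all distributions.

One may hope to escape this by looking at the instances. Our second main result is a natural family for which no efficient black-box method helps. Let the domain be $\{0,1\}^n$, and let the learner assume only that the first bit is a fair coin independent of the rest. If its error is $\epsilon_0<1/4$, then strong learning is possible from polynomially many examples, and in polynomial time with membership queries. Yet from random examples, a black-box booster can need exponentially many calls to improve noticeably on $\epsilon_0$. More generally, if the learner tolerates odds of up to $R:1$ on that bit, efficient black-box boosting divides its odds of error by $R$ and no more. The proof applies equally to distributions symmetric under $x\mapsto -x$, an assumption used by actual learning algorithms [Bau90].

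Several ingredients are borrowed. The squared-error updates are those of [TTV09]. The comparison of true and simulated labels follows [DKR+21, CDV24], and starved filters are abandoned as in [Fre92]. Closure under statistical tests goes back to [LS60]. Weak learners that reveal the concept as a last resort appear in [KL24]. Sparse pseudorandom concepts are used against boosting with label noise in [KS05, DIK+21], whereas our labels are noise-free.

## 2 A BOOSTING ALGORITHM FOR ARBITRARY GUARANTEES

The algorithm receives `weakLearner`, a slack $0<\tau<1/2$ and a failure probability $\delta$. It has two parts, `main` and `Propose`, and a parameter $\sigma=\tau^2/6$. The symbol $E$, applied to a function on $X$, denotes expectation under $D$.

The procedure `main` maintains a function $g:X\to[0,1]$, initially $1/2$. Its current hypothesis is $f=\mathbf 1[g>1/2]$. At each stage it obtains from `Propose` a list of candidates $u:X\to[-1,1]$. Using fresh examples, it estimates their correlations
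$$\mathrm{cor}(u)=E[(c-g)u],$$
so that with probability at least $1-\delta\sigma^2/6$ all estimates are accurate to within $\sigma/4$.

- If every estimate is below $3\sigma/4$ in absolute value, it returns $f$.
- Otherwise it takes a candidate that reaches this value, negating it if the estimate is negative. It replaces $g$ by $g+\sigma u/2$, clipped to $[0,1]$ and rounded to the nearest multiple of $1/\lceil16/\sigma^2\rceil$.

In any case it stops after at most $3/\sigma^2$ stages.

To describe `Propose`, let $\eta=\min(g,1-g)$. For a label $b\in\{0,1\}$ define the loss and the filtering factor
$$\ell(x,b)=\mathbf 1[b\ne f(x)],\qquad \alpha(x,b)=\frac{|b-g(x)|}{1-\eta(x)}.$$
Thus $\alpha=1$ if $b\ne f(x)$, and $\alpha=\eta/(1-\eta)$ otherwise. For a function $F(x,b)$ write $\partial F(x)=F(x,1)-F(x,0)$. For a set $G\subseteq X$ and a hypothesis $h$ write
$$u_{G,h}=\mathbf 1_G\,\frac{2h-1}{2(1-\eta)}.$$

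Put $a(x)=(1-\tau/2)\,\alpha(x,c(x))$, which can be computed on a labeled example. For each multiple $\lambda$ of $1/(4m)$ in $[0,1]$, `Propose` makes $\lceil4\ln(6/(\delta\sigma^2))\rceil$ attempts to run `weakLearner`. Each of the $m$ inputs is produced by rejection sampling from $D$. A coin of bias $\lambda$, tossed once per input, decides whether the acceptance probability is $a(x)$ or $1-a(x)$. An attempt that needs more than $16m/\tau$ examples is abandoned.

The list consists of $\partial\ell$, $\partial\alpha$, and $u_{X,h}$ for every hypothesis $h$ obtained. All of these are functions of the values of weak hypotheses, so the algorithm is blind.

## 3 PERFORMANCE OF THE ALGORITHM

A learner sees only a sample, so a guarantee for some distributions can force good behavior on others. A *test* is a function $T:X^k\to[0,1]$ for some $k$. We write $T(Q)$ for its mean under $Q^k$. A distribution $P$ is *separated* from a family $\mathcal G$ if some test satisfies
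$$T(P)<\inf_{Q\in\mathcal G}T(Q).$$
By repeating the test and thresholding the average, we may then assume $T(P)\le0.1$ and $T(Q)\ge0.9$ throughout $\mathcal G$. The *closure* $\overline{\mathcal G}$ consists of the distributions not separated from $\mathcal G$. Define
$$\bar\phi(P)=\inf\bigl\{s\in\mathbb R:\ P\in\overline{\{Q:\phi(Q)\le s\}}\bigr\},$$
with $\inf\emptyset=\infty$.

A *profile* is a function $a:X\to[0,1]$ with $0<Ea<1$. Let $D_a$ be the distribution with density $a/Ea$, and let
$$Q_{a,\lambda}=\lambda D_a+(1-\lambda)D_{1-a}.$$
Think of $a(x)$ as the probability that the learner gives up on $x$ and guesses. Its error under $Q_{a,\lambda}$ is then $\lambda/2$. We call $a$ *unprotected* if the guarantee never forbids this:
$$\bar\phi(Q_{a,\lambda})\ge\lambda/2\qquad\text{for all }\lambda\in[0,1].$$
Finally, let
$$\epsilon^*(\phi)=\tfrac12\sup\{Ea:\ a\text{ is unprotected}\},\tag{1}$$
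with value zero if no profile is unprotected.

**Theorem 1** *Let $\phi$ be any guarantee, and assume that `weakLearner` meets $\phi-\tau$. With probability at least $1-\delta$, the algorithm of Section 2 returns a hypothesis whose error under $D$ is at most $\epsilon^*(\phi)+\tau$. Counting oracle calls at unit cost, it runs in time polynomial in $m$, $1/\tau$ and $\log(1/\delta)$.*

## 4 PROOF OF THE UPPER BOUND

We begin with a property of `main` that holds for any choice of `Propose` and any $0<\sigma<1$.

**Lemma 2** *Suppose that, whenever $f$ has error greater than $\epsilon$, the list contains a candidate with $|\mathrm{cor}(u)|\ge\sigma$ with probability at least $1-\delta\sigma^2/6$. Then `main` attains error at most $\epsilon$ with probability at least $1-\delta$.*

**Proof:** With probability at least $1-\delta$, neither the lists nor the estimates fail at any stage. Each update then uses a candidate with $\mathrm{cor}(u)\ge\sigma/2$, and so lowers $E(c-g)^2$ by at least $\sigma^2/4$. Clipping cannot raise this potential, and rounding raises it by at most $\sigma^2/16$. The potential starts at $1/4$, so there are at most $2/\sigma^2$ updates. Hence `main` stops at a stage where all estimates are small. There all correlations are below $\sigma$ in absolute value, so the error is at most $\epsilon$. ∎

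**Lemma 3** *Suppose a learner has error at most $s$ with probability at least $2/3$ on every member of $\mathcal G$. On every $P\in\overline{\mathcal G}$, and for every $t>0$, it has error at most $s+t$ with probability at least $1/2$.*

**Proof:** Define a test on $m+k$ points. Label them by $c$, train on the first $m$, and accept if the hypothesis errs on at most a fraction $s+t/2$ of the others. For large $k$, Hoeffding's inequality gives acceptance probability at least $0.6$ throughout $\mathcal G$. If the conclusion failed, the acceptance probability under $P$ would be at most $0.55$, and $P$ would be separated. ∎

We also need three identities. For $F(x,b)\in[0,1]$, let
$$\langle F\rangle_c=E\,F(x,c(x)),\qquad \langle F\rangle_g=E\,[gF(x,1)+(1-g)F(x,0)].$$
The second quantity is the mean of $F$ when labels are simulated by coins of bias $g(x)$. A simulated label differs from $f(x)$ with probability $\eta(x)$. Therefore
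$$\langle F\rangle_c-\langle F\rangle_g=\mathrm{cor}(\partial F),\tag{2}$$
$$\langle\ell\rangle_g=E\eta,\qquad\langle\mathbf 1_G\alpha\rangle_g=2E[\mathbf 1_G\eta].\tag{3}$$
Since $c-g=(2c-1)|c-g|$, we also have
$$\mathrm{cor}(u_{G,h})=\tfrac12\langle\mathbf 1_G\alpha\rangle_c-E\bigl[\mathbf 1_G\,\alpha(x,c(x))\,\mathbf 1_{h\ne c}\bigr].\tag{4}$$

**Proof of Theorem 1:** We check the hypothesis of Lemma 2. Suppose that $\langle\ell\rangle_c>\epsilon^*+\tau$, and that $\partial\ell$ and $\partial\alpha$ both have correlation below $\sigma$ in absolute value. By (2) and (3),
$$\langle\alpha\rangle_c>2\epsilon^*+2\tau-3\sigma.$$
The function $a$ used by `Propose` thus satisfies $2\epsilon^*+\tau<Ea\le1-\tau/2$. By (1) there is a $\lambda$ with $\bar\phi(Q_{a,\lambda})<\lambda/2$.

By Lemma 3, a run on $Q_{a,\lambda}$ returns, with probability at least $1/2$, a hypothesis $h$ whose error there is at most $\lambda/2-\tau/2$. Since $Q_{a,\lambda}\ge\lambda D_a$, the error of $h$ under $D_a$ is at most $1/2-\tau/2$. Equation (4) gives
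$$\mathrm{cor}(u_{X,h})\ge\tfrac\tau2\langle\alpha\rangle_c\ge\sigma.$$

Replacing $\lambda$ by the nearest grid point changes the law of the sample by at most $1/8$ in total variation. Both filters accept with probability at least $\tau/2$, so by Markov's inequality an attempt is abandoned with probability at most $1/8$. Each attempt at that grid point therefore succeeds with probability at least $1/4$, and all of them fail with probability at most $\delta\sigma^2/6$. The time bound follows from the description of the algorithm. ∎

## 5 THE ERROR IS OPTIMAL FOR BLIND BOOSTERS

As in the lower bound of [Fre92], our weak learner is an oracle that knows the concept. It is a legitimate learner for the class $\{c\}$, which is unknown to the booster.

We use the bounded differences inequality [McD89]. Suppose a function of $m$ independent variables changes by at most $b$ when one variable is changed. Then it exceeds its mean by $z$ or more with probability at most $\exp(-2z^2/(mb^2))$. The same bound holds below the mean.

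**Theorem 4** *For every guarantee $\phi$ and every $\tau>0$ there is a $\kappa>0$ such that the following holds for all large $m$. For every blind booster that makes at most $e^{\kappa m}$ calls to `weakLearner`, there are a concept and a deterministic $m$-example learner meeting $\phi+\tau$ on which the booster's error exceeds $\epsilon^*(\phi)-\tau$ with probability at least $0.9$.*

**Proof:** We may assume $\epsilon^*>0$. Choose an unprotected $a$ with $Ea>2\epsilon^*-\tau$. Write $Q_\lambda=Q_{a,\lambda}$ and $t=\tau/4$.

*The tests.* Each $Q_\lambda$ is separated from $\{Q:\phi(Q)\le\lambda/2-t\}$. For a fixed test $T$, the value $T(Q_\nu)$ is a polynomial in $\nu$. By compactness of $[0,1]$, there are finitely many tests $T_j$, of a common arity $k$, and numbers $\lambda_j$ such that:

- $T_j(Q)\ge0.9$ whenever $\phi(Q)\le\lambda_j/2-t$;
- every $\nu\in[0,1]$ has an index $j=j(\nu)$ with $|\nu-\lambda_j|\le t$ and $T_j(Q_\nu)\le0.2$.

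Let $\hat S$ be the empirical distribution of $m$ independent points, not necessarily identically distributed, and let $P$ be the average of their laws. At most a fraction $k^2/m$ of the $k$-tuples of indices contain a repetition. Hence the mean of $T_j(\hat S)$ is within $k^2/m$ of $T_j(P)$. Changing one point changes $T_j(\hat S)$ by at most $k/m$. With $\kappa=0.04/k^2$ and $m\ge10k^2$, we get
$$\Pr\bigl[|T_j(\hat S)-T_j(P)|\ge0.3\bigr]\le2e^{-2\kappa m}.\tag{5}$$

*The weak learner.* Fix a set $A$ and a concept $c$. For $b=0,1$, let $h_b$ equal $b$ on $A$ and $c$ outside $A$. Given a sample, the learner computes the fraction $\nu$ of its points that lie in $A$. If the points are distinct and $T_{j(\nu)}(\hat S)\ge1/2$, it *reveals* the concept by returning $c$. Otherwise it returns whichever of $h_0,h_1$ disagrees less with $c$ on the sample, preferring $h_0$ in a tie.

This learner meets $\phi+\tau$ for all $A$ and $c$, once $m$ is large. Under any $Q$ the points are almost surely distinct. With probability at least $2/3$, every $T_j(\hat S)$ is within $0.3$ of $T_j(Q)$, and the empirical errors of $h_0,h_1$ are within $t$ of their true errors. Assume this, and let $j=j(\nu)$. If $\phi(Q)\le\lambda_j/2-t$, the learner reveals the concept. If not, its error is at most
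$$\nu/2+t\le\lambda_j/2+3t/2<\phi(Q)+\tau.$$

*The concept.* Let the booster use at most $M$ examples. Divide $X$ into $N$ equal intervals, and let $a_N$ be the function obtained by averaging $a$ on each. Independently for each interval, put it in $A$ with probability $a_N$, and label it by a fair coin.

Call $(\mathbf 1_A(x),c(x))$ the *mark* of $x$. Consider an ideal experiment in which the marked examples are independent, with $x\sim D$, a first coordinate of bias $a(x)$, and an independent fair label. The actual and ideal laws of the $M$ marked examples differ in total variation by at most
$$M^2/N+M\,E|a_N-a|,$$
which tends to zero as $N\to\infty$. In the ideal experiment, given the marks, the points are independent with laws $D_a$ or $D_{1-a}$.

*The run of the booster.* Run the booster against a dummy learner that behaves as above but never reveals. Since the booster is blind, all its calls are determined by the marks and its own coins. Condition on these in the ideal experiment.

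A call with a repeated index would not make the real learner reveal. In any other call the points are independent and their average law is $Q_\nu$. By (5), the real learner would reveal with probability at most $2e^{-2\kappa m}$. The real and dummy runs therefore coincide except with probability $2e^{-\kappa m}+o(1)$, as $N\to\infty$.

When they coincide, the final hypothesis sees only $h_0$ and $h_1$, which are constant on $A$. Its error is then at least $\min_bD(A\cap\{c=b\})$. This converges in probability to $Ea/2>\epsilon^*-\tau/2$. For large $m$ and $N$ the booster thus fails with probability at least $0.9$ over a random $(A,c)$, and hence for some fixed $(A,c)$. ∎

For a guarantee of error $\epsilon_0$ on a fixed family, $\epsilon^*$ is nondecreasing in $\epsilon_0$. Letting $\tau\to0$, Theorems 1 and 4 therefore match exactly for all but countably many $\epsilon_0$.

Some of our lower bounds hold without any restriction on the algorithm. They use the class $\mathbf C_A$ of all concepts that vanish outside a fixed set $A$. Choosing between the hypotheses $0$ and $\mathbf 1_A$ with $O(1/\tau^2)$ examples gives error at most $Q(A)/2+\tau$ under every $Q$. On the other hand, no algorithm with a bounded sample size learns $\mathbf C_A$ to error $D(A)/2-\tau$ under $D$. To see this, split $A$ into many equal parts and label them by fair coins. The sample misses almost all the parts.

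**Corollary 5** *The following are equivalent for a family $\mathcal F$.*

1. *For all $\gamma,\epsilon>0$, some blind booster with polynomially many calls in $m$ converts every learner of error $1/2-\gamma$ on $\mathcal F$ into one of error $\epsilon$ on $D$.*
2. *The closure of $\mathcal F$ contains every distribution.*

*If $\mathcal F$ is convex and these conditions fail, then some concept class is weakly learnable on $\mathcal F$ but is not strongly learnable on $D$ by any algorithm.*

**Proof:** Assume the second condition, and let $\phi=1/2-\gamma/2$ on $\mathcal F$. Taking $\lambda=1$ shows that no profile is unprotected. Apply Theorem 1 with $\tau=\min(\gamma/2,\epsilon)$.

Now let $P$ be separated from $\mathcal F$. The same test separates all distributions close enough to $P$ in total variation. We may thus assume that $P$ has bounded density, so that $P=D_a$ for a profile $a$. For the same reason, there is a $\gamma\in(0,1/4)$ such that $Q_{a,\lambda}$ is separated whenever $\lambda>1-4\gamma$. Then $a$ is unprotected for the guarantee $1/2-2\gamma$ on $\mathcal F$. Theorem 4, with $\tau=\min(\gamma,Ea/4)$, refutes the first condition.

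Finally, let $\mathcal F$ be convex and nonempty. The Hahn–Banach theorem in $L_1$ gives a bounded function $v$ whose mean under $P$ exceeds the supremum of its means on $\mathcal F$. Rescale it so that $0\le v\le1$, with essential supremum $1$. For some $\beta>0$, its mean is at most $1-2\beta$ throughout $\mathcal F$. The set $A=\{v\ge1-\beta\}$ has $D(A)>0$, and Markov's inequality gives $Q(A)\le1-\beta$ on $\mathcal F$. The class $\mathbf C_A$ is as required. ∎

By Lemma 3, the second condition makes every weak learner for $\mathcal F$ a weak learner for all distributions, with half the advantage and success probability $1/2$.

## 6 BOOSTING UNDER LIMITED DISTORTION

Call $\phi$ a *distortion guarantee* if $\phi(Q)$ depends only on the law of $q(x)$ for $x\sim D$, where $q$ is the density of $Q$. Examples are arbitrary functions of the total variation distance from $D$, of the Kullback–Leibler, $\chi^2$ or Rényi divergences, or of the largest value of $q$. Write
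$$Q^*(\mu)=\max\{Q(A):D(A)=\mu\}.$$

**Theorem 6** *For a distortion guarantee,*
$$\epsilon^*(\phi)=\tfrac12\sup\{\mu\in(0,1):\ Q^*(\mu)\le2\phi(Q)\text{ for all }Q\},$$
*with $\sup\emptyset=0$. For every $\tau>0$, some concept class has a learner meeting $\phi+\tau$ but cannot be learned to error $\epsilon^*(\phi)-\tau$ under $D$ with any bounded sample size.*

**Proof:** Suppose $\mu$ satisfies the condition, and let $A=[0,\mu)$ and $a=\mathbf 1_A$. If $\phi(Q)\le s<\lambda/2$, then $Q(A)\le2s<\lambda=Q_{a,\lambda}(A)$. The test $1-\mathbf 1_A$ thus separates $Q_{a,\lambda}$ from $\{\phi\le s\}$, so $a$ is unprotected. Given the formula, the class $\mathbf C_A$ with $\mu$ near the supremum proves the last claim.

Conversely, let $a$ be unprotected and $\mu=Ea$. Fix $Q$ with $\phi(Q)<\infty$. We may assume that $q$ is nonincreasing, so that $\lambda=Q^*(\mu)=Q([0,\mu))$. Divide $X$ into $N=2^j$ equal intervals. On the first fraction $a_N$ of each interval, place a horizontally compressed copy of $q|_{[0,\mu)}$. On the rest, place such a copy of $q|_{[\mu,1)}$.

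The resulting density has the same law as $q$. It therefore defines a distribution $Q_N$ with $\phi(Q_N)=\phi(Q)$. Moreover, $Q_N$ and $Q_{a,\lambda}$ give the same mass to each of the $N$ intervals.

It follows that $T(Q_N)\to T(Q_{a,\lambda})$ for every dyadic step function $T$ on $X^k$. Any test can be approximated by such functions in $L_1(D^k)$. The approximation is uniform in $N$, because the densities of the $Q_N^k$ all have the same law and so are uniformly integrable. Hence the convergence holds for all tests, and
$$\lambda/2\le\bar\phi(Q_{a,\lambda})\le\phi(Q).\qquad∎$$

For example, suppose the learner has error $\epsilon_0<1/2$ throughout a ball around $D$ in total variation, Kullback–Leibler or $\chi^2$ divergence. By Jensen's inequality, the closest distribution that gives a prescribed mass to a set has constant density on the set and on its complement. The critical radius for reaching error $\epsilon<\epsilon_0$ is therefore the divergence of a coin of bias $2\epsilon_0$ from a coin of bias $2\epsilon$. To go from 10% to 5%, this radius is $0.1$ in total variation, about $0.0444$ nats in Kullback–Leibler divergence, and $1/9$ in $\chi^2$.

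## 7 BOOSTING WHEN ONE BIT IS RANDOM

We now drop blindness. Let $X=\{0,1\}^n$, let $D$ be uniform, and let $x'$ be $x$ with its first bit flipped. For $R\ge1$, call $Q$ *$R$-balanced* if $Q(x)\le RQ(x')$ for all $x$. The last $n-1$ bits may have any distribution. The case $R=1$ says that the first bit is an independent fair coin.

A *general booster* sees its random examples in full, reads the returned hypotheses in full, and has unlimited computing power. It may give `weakLearner` any $m$ labeled points, including invented or relabeled ones. Its final hypothesis may call `weakLearner` again at prediction time.

**Theorem 7** *Let $0<\epsilon_0<1/4$ and $R\ge1$, and define $\epsilon_R$ by*
$$\frac{\epsilon_R}{1-\epsilon_R}=\frac1R\cdot\frac{\epsilon_0}{1-\epsilon_0}.$$
*Call an $m$-example learner valid if it has error at most $\epsilon_0$, with probability at least $2/3$, on every $R$-balanced distribution.*

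*(a) Every valid learner can be boosted to error $\epsilon_R+\tau$ under $D$, with probability $1-\delta$, in time polynomial in $n$, $m$, $R$, $1/\tau$, $1/(1-4\epsilon_0)$ and $\log(1/\delta)$.*

*(b) Let $0<\tau\le\epsilon_R/2$ and $m\ge4000/\tau^2$, and let*
$$1\le M\le\frac\tau{100}\min\bigl(2^{n/2},\,e^{\tau^2m/16}\bigr).$$
*Suppose a general booster uses at most $M$ examples, $M$ calls in training and $M$ calls per prediction. Then for some concept and some valid learner, its error under $D$ exceeds $\epsilon_R-2\tau$ with probability at least $0.9$.*

*(c) Any error $\epsilon>0$ can be attained from a number of examples polynomial in $m$, $1/\epsilon$, $1/(1-4\epsilon_0)$ and $\log(1/\delta)$. The number of calls is $2^m$ times such a polynomial. With membership queries the factor $2^m$ is unnecessary.*

**Proof of (a):** We may assume $\tau<1$. Put $\theta=(1-4\epsilon_0)\tau$ and run `main` with $\sigma=\theta\tau/12$. At each stage let
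$$G=\{x:\eta(x)+\eta(x')\ge2\epsilon_R+\tau\},\qquad w(x,b)=\mathbf 1_G(x)\max\bigl(\alpha(x,b),1/R\bigr).$$
Whatever the concept, the filter $w$ produces an $R$-balanced distribution. `Propose` now makes $O(\log(1/(\delta\sigma)))$ attempts with this filter, abandoning each after $16Rm/\tau$ examples. It returns $\partial\ell$, $\partial(\mathbf 1_G\alpha)$, $\partial w$, and $u_{G,h}$ for each hypothesis $h$ obtained. The values $g(x)$ and $g(x')$ are computed together, stage by stage, so evaluation takes polynomial time.

Under simulated labels, the mean of $w$ at a point of $G$ is
$$\tilde w=\eta+\max\bigl(\eta,(1-\eta)/R\bigr).$$
For $x\in G$ and $s=\eta(x)+\eta(x')$, we claim that
$$s-\epsilon_0\bigl(\tilde w(x)+\tilde w(x')\bigr)\ge\theta.\tag{6}$$
If both values of $\eta$ are at most $1/(R+1)$, the left side equals $(1-\epsilon_0+\epsilon_0/R)(s-2\epsilon_R)\ge\theta$. Otherwise let $\eta(x)$ be the larger, so that $1/R\le2\eta(x)$. Then $\tilde w(x)=2\eta(x)$ and $\tilde w(x')\le\eta(x')+2\eta(x)$. The left side is thus at least $(1-4\epsilon_0)s\ge\theta$.

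Suppose that $f$ has error above $\epsilon_R+\tau$, and that the first three candidates have correlations below $\sigma$ in absolute value. By (2) and (3), $E\eta>\epsilon_R+3\tau/4$. The definition of $G$ gives $E\eta\le\epsilon_R+\tau/2+D(G)/2$. Hence $D(G)\ge\tau/2$, and averaging (6) over pairs gives
$$\tfrac12\langle\mathbf 1_G\alpha\rangle_g-\epsilon_0\langle w\rangle_g\ge\theta D(G)/2\ge3\sigma.$$
By (2), the same expression with $c$ in place of $g$ is at least $\sigma$.

The filter accepts with probability at least $\tau/(2R)$. Each attempt therefore returns, with probability at least $2/3-1/8$, a hypothesis with $E[w(x,c(x))\mathbf 1_{h\ne c}]\le\epsilon_0\langle w\rangle_c$. Since $\mathbf 1_G\alpha\le w$, equation (4) gives $\mathrm{cor}(u_{G,h})\ge\sigma$. Lemma 2 completes the proof. ∎

The lower bound uses a sparse random concept. A balanced distribution that favors positive points must also favor their partners. A booster can collect positive points, but it does not know the labels of their partners.

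**Proof of (b):** Put $\rho=\epsilon_R-\tau$ and $t=R\tau/16$. Then $\tau\le\rho<1/2$ and $R\rho\le1$. Also
$$\epsilon_0(1-\rho)-R\rho(1-\epsilon_0)=\tau\bigl(\epsilon_0+R(1-\epsilon_0)\bigr)\ge12t.\tag{7}$$

*The weak learner.* Given $m$ labeled points, let $n_{ij}$ be the number of distinct points $x$ among them with $c(x)=i$ and $c(x')=j$. The learner reveals $c$ if all three of the following hold:

1. every supplied label is correct;
2. $n_{10}+n_{11}\ge(\epsilon_0-t)m$;
3. $n_{10}-Rn_{01}\le tm$.

Otherwise it returns the indicator of the points that were supplied with label $1$.

We check that it is valid for every $c$. Let $Q$ be $R$-balanced. A point of mass $p$ appears in the sample with probability $\psi(p)=1-(1-p)^m$. This function is increasing and concave, and $\psi(0)=0$. Hence $\psi(Q(x))\le R\,\psi(Q(x'))$, and $n_{10}-Rn_{01}$ has mean at most zero. Changing one example changes this quantity by at most $2R$. So condition 3 fails with probability at most $e^{-\tau^2m/512}$.

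Let $Z$ be the $Q$-mass of the positive points missing from the sample, and let $z$ be its mean. The learner's error is at most $Z$. The events that different points are missing have nonpositive covariances, so
$$\mathrm{Var}(Z)\le\sum_xQ(x)^2(1-Q(x))^m\le1/m.$$
There are two cases.

- If $z\le\epsilon_0-t/2$, Chebyshev's inequality gives $\Pr[Z>\epsilon_0]\le4/(t^2m)<1/3$.
- If $z>\epsilon_0-t/2$, then $\psi(p)\ge mp(1-p)^m$ shows that $n_{10}+n_{11}$ has mean at least $(\epsilon_0-t/2)m$. Changing one example changes this count by at most one. Condition 2 thus fails with probability at most $e^{-t^2m/2}$, and the learner reveals $c$ with probability at least $1-2e^{-\tau^2m/512}>2/3$.

*A single call.* Choose the labels $c(x)$ independently, each equal to $1$ with probability $\rho$. Draw the booster's $M$ examples in advance, and let $U$ be the set of their instances. Except with probability $M^2/2^n\le10^{-4}$, the set $U$ contains no pair $\{x,x'\}$. Condition on such a sample, its labels, and the booster's training coins. The labels outside $U$ remain independent.

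Run the booster against a dummy learner that never reveals. The dummy's answers depend only on its inputs, so every training call is now fixed. We claim that any fixed call makes the real learner reveal with probability at most $\zeta=e^{-\tau^2m/16}$.

If the call contains at least $tm/R$ distinct points outside $U$, condition 1 holds with probability at most $(1-\rho)^{tm/R}\le\zeta$.

Suppose it contains fewer. Let $k_i$ be the number of its distinct points in $U$ with true label $i$. Condition 2 is impossible unless $k_1\ge(\epsilon_0-2t)m$, so assume this. Let $Y$ be the contribution of the points in $U$ to $n_{10}-Rn_{01}$. Their partners are distinct and lie outside $U$. Thus $Y$ is a sum of at most $m$ independent terms, each confined to an interval of length at most $R$. Using $k_0\le m-k_1$ and (7), its mean is
$$k_1(1-\rho)-R\rho k_0\ \ge\ \bigl(12t-2t(1-\rho+R\rho)\bigr)m\ \ge\ 8tm.$$
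The points outside $U$ contribute at least $-tm$, so condition 3 requires $Y\le2tm$. This has probability at most $\exp(-72t^2m/R^2)\le\zeta$, proving the claim.

*The final error.* The real and dummy training runs coincide except with probability $M\zeta\le0.01$. The claim also applies to the calls that the dummy's final hypothesis makes on any fixed input with any fixed coins. Let $V$ be the probability, over that input and those coins, that one of these calls would reveal. The mean of $V$ is at most $M\zeta$. By Markov's inequality, $V\le\tau/3$ except with probability $0.03$.

The dummy's final hypothesis is independent of the labels outside $U$. Its error probabilities at these points are independent variables in $[0,1]$, each with mean at least $\rho$. Its error is therefore at least $\rho-M2^{-n}-\tau/3$, except with probability $\exp(-2\tau^22^n/9)<0.01$. Altogether, with probability at least $0.9$, the real final hypothesis has error at least
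$$\rho-\tau/100-2\tau/3>\epsilon_R-2\tau.$$
By averaging, this holds for some fixed concept. ∎

**Proof of (c):** Given examples from an arbitrary distribution $P$, replace each instance $x$ by $x'$ with probability $1/2$. The resulting distribution $Q$ is $1$-balanced and satisfies $P\le2Q$. Error $\epsilon_0$ under $Q$ therefore implies error at most $2\epsilon_0<1/2$ under $P$.

Membership queries supply the missing labels. Without them, try all of the at most $2^m$ labelings, and select the best resulting hypothesis on $O(m/(1-4\epsilon_0)^2)$ fresh examples. With probability at least $1/2$, this has advantage at least $(1-4\epsilon_0)/4$ under $P$. In either case we have an ordinary weak learner, which can be boosted with polynomial overhead [Sch90, Fre92]. ∎

These proofs use only that $x\mapsto x'$ is an efficiently computable involution without fixed points. They therefore also cover the map $x\mapsto-x$ on $\{-1,1\}^n$.

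## 8 SUMMARY AND OPEN PROBLEMS

For blind boosters and an atomless target, formula (1) determines what can be gained from any guarantee on distributions with densities. A family that suffices for every advantage and every accuracy makes the weak learner's task no easier on such distributions. A fixed improvement, on the other hand, can follow from modest robustness, and Theorem 6 says how much is needed.

Blindness cannot be dropped from Corollary 5 for nonconvex families. Consider the distributions supported on the left half or on the right half of $[0,1)$. This family is separated from $D$, but it suffices for a booster that can tell the halves apart. For general boosters we have found the exact limit for distortion guarantees and for balanced distributions with $\epsilon_0<1/4$. A formula for arbitrary guarantees remains open. Theorem 7 shows that it will have to distinguish polynomially many examples from polynomially many calls.

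The lower bound in Theorem 7 concerns black-box boosters. We do not know whether standard cryptographic assumptions give a concept class that is learnable in polynomial time to a constant error below $1/4$ on all $1$-balanced distributions, but is not strongly learnable in polynomial time on the uniform distribution.
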